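# Hamiltonian-preserving truncation of well-scaled port-Hamiltonian systems with few dampers: a dimension-free order

Claude

*Autonomous unpublished manuscript*

## Abstract

We study truncations of linear port-Hamiltonian systems that keep the physical Hamiltonian and add no damping. The systems have $m$ ports and $r$ dampers and are well scaled: a constant $\Lambda$ controls their matrices and transfer function from above, and their mean square natural frequency and port-damper Gram matrix from below. We prove that the $\mathcal H_\infty$ accuracy of any unstructured model $G_0$ is attained, up to a factor two and an arbitrary $\varepsilon>0$, by a truncation whose order depends only on $G_0,\varepsilon,m,r,\Lambda$. This order is not explicit. For one port and a frequency response that is $\tfrac12$-Hölder with constant $\Lambda$, order $(r\Lambda/\varepsilon)^{O(r)}$ suffices for error $\varepsilon$. Neither result involves the dimension, the Gramians or the decay rate of the system. An RLC ladder shows that the restriction on the dampers cannot be dropped.

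**Keywords:** port-Hamiltonian systems, model reduction, Galerkin projection, error bound.

## 1 Introduction

Balanced truncation [9] has an error bound that depends only on the transfer function [7]. For a port-Hamiltonian (PH) system one would also like the reduced model to inherit the energy and the dampers of the original. Borja, Scherpen and Fujimoto [1] achieve this by truncating in coordinates where the Hamiltonian is block diagonal. They obtain error bounds when generalized or extended Gramians can be diagonalized together with the Hamiltonian, but the attainable accuracy is left to a numerical search.

These truncations are the orthogonal projections in the energy inner product, which also underlie the interpolatory methods of [8]. Breiten, Morandin and Schulze [2] proved a priori bounds for such projections. Their bounds measure Gramians against the Hamiltonian and can decay slowly, and the remedy in [2, 3] is to replace the physical Hamiltonian by an extremal storage function.

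We ask whether this replacement is necessary. Consider a long lossless line with an absorber at its far end. Its transfer function is simple, yet many of its states are easily reached. Keeping only the states near the port gives a lossless model, because the absorber has been discarded. We show that accurate truncations of bounded order nevertheless exist.

The contributions, all under the scaling conditions of Assumption 1, are as follows.

- For fixed numbers of ports and dampers, a truncation of order independent of the dimension is as close as the full system, up to $\varepsilon$, to any prescribed model $G_0$ (Theorem 1).
- For one port and a Hölder continuous response, the order is polynomial in $\Lambda/\varepsilon$, with exponent proportional to the number of dampers (Theorem 2).
- For a family of minimal RLC ladders, Theorem 1 applies while the gap metric bound of [2] grows linearly with the dimension (Section 5).

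To our knowledge, these are the first dimension-free guarantees for a fixed Hamiltonian that assume nothing about the Gramians or the decay rate.

The proofs first find a small system with the right response, and then realize a slightly slowed copy of it exactly as a truncation. The second step uses the mixing of eigenvectors behind the imbedding theorem of Fan and Pall [5]. The explicit version of the first step adapts Poletsky's gluing of analytic discs [10].

Section 2 formulates the problem. Sections 3 and 4 prove the two theorems. Examples and concluding remarks follow in Sections 5 and 6.

**Notation.** Matrix norms are spectral norms, and a contraction has norm at most one. The letters $C,c_0,c_1,\dots$ denote absolute constants, and $C$ may change between occurrences. A square matrix function on the unit disc is *inner* if it is holomorphic, bounded, and unitary on the circle. It is *real* if its Taylor coefficients are real. For matrix measures on $\mathbb R$, $\operatorname{dist}(\mu,\tilde\mu)$ is the supremum of $\|\int\varphi\,d(\mu-\tilde\mu)\|$ over real 1-Lipschitz functions with $|\varphi|\le1$.

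## 2 Preliminaries

### 2.1 Hamiltonian-preserving truncation

Consider the real PH system
$$\dot x=(J-R)Hx+Bu,\qquad y=B^\top Hx,$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $J=-J^\top$, $R\ge0$ and $H>0$. Taking $H^{1/2}x$ as the state, we assume $H=I$. Write
$$R=DD^\top,\quad D\in\mathbb R^{n\times r},\qquad Z=[B\ \ D],\qquad p=m+r.$$
We call $r$ the number of dampers. The transfer function is $G(s)=B^\top(sI-J+R)^{-1}B$.

A transformation makes the Hamiltonian block diagonal exactly when its two column blocks are orthogonal. Up to coordinates, the resulting reduced model is therefore
$$(V^\top JV,\ V^\top RV,\ V^\top B),\qquad V\in\mathbb R^{n\times k},\quad V^\top V=I_k .$$
We call any such model a *truncation* of order $k$ and denote its transfer function by $\widehat G$. The transformation is not required to balance a pair of Gramians.

If $\widehat G\in\mathcal H_\infty$, the undamped modes of the truncation split off orthogonally and are not coupled to the port. Deleting them gives an asymptotically stable truncation with the same transfer function.

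**Assumption 1.** For some $\Lambda\ge2$:

(a) $\|J\|\le\Lambda$ and $\operatorname{tr}(J^\top J)\ge n/\Lambda^2$;

(b) $\Lambda^{-1}I\le Z^\top Z\le\Lambda I$;

(c) $\|G\|_\infty\le\Lambda$.

Condition (b) says that the ports and dampers act in independent directions and that none is negligibly weak. The positive eigenvalues of $iJ$, counted with multiplicity, are the *frequencies* of $J$. By (a),
$$J\text{ has at least }3n/(8\Lambda^4)\text{ frequencies}\ge 1/(2\Lambda).\tag{1}$$

**Problem formulation.** Under Assumption 1, find accurate truncations whose order is bounded independently of $n$.

### 2.2 The lossless part

Let $iJ=\int x\,dE(x)$ be the spectral decomposition. The *measure* of the pair $(J,Z)$ is $\mu=Z^\top E(\cdot)Z$. It is positive semidefinite and *symmetric*, meaning that $\mu(-A)=\overline{\mu(A)}$. Conversely, every such measure with $N$ atoms comes from a real pair of order at most $pN$. Put
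$$M(z)=\int\frac{d\mu(x)}{x-z},\qquad \mathcal C(M)=(I+iM)(I-iM)^{-1}.$$
At $s=-iz$ we have $Z^\top(sI-J)^{-1}Z=-iM(z)$. The matrix inversion lemma gives the leading $m\times m$ block
$$\mathcal C(M(z))_{11}=(I-G(s))(I+G(s))^{-1}.\tag{2}$$
For matrices with positive semidefinite imaginary parts,
$$\|\mathcal C(M)-\mathcal C(M')\|\le2\|M-M'\|.\tag{3}$$

## 3 Truncations of dimension-free order

We first show that pairs with close measures are almost intertwined.

**Lemma 1.** Let $(J,Z)$ and $(\tilde J,\tilde Z)$ be real pairs with $\|J\|,\|\tilde J\|\le2\Lambda$ and $\operatorname{dist}(\mu,\tilde\mu)\le\tau$. If $a=(\Lambda\tau)^{1/4}\le1$, there is a real contraction $V_0$ with
$$\|JV_0-V_0\tilde J\|\le2a,\qquad\|V_0^\top Z-\tilde Z\|\le3a .$$

*Proof.* Let $\chi_j^2$ be the hat functions of the grid $a\mathbb Z$, so that $\sum_j\chi_j^2=1$. At most $7\Lambda/a$ of them meet $[-2\Lambda,2\Lambda]$.

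The Gram matrices of $Y_j=\chi_j(iJ)Z$ and $\tilde Y_j=\chi_j(i\tilde J)\tilde Z$ differ by at most $\tau/a$, so their square roots differ by at most $(\tau/a)^{1/2}$. Polar decomposition gives contractions $K_j$ with $\|K_j^*Y_j-\tilde Y_j\|\le(\tau/a)^{1/2}$. The contraction
$$K=\sum_j\chi_j(iJ)K_j\chi_j(i\tilde J)$$
then satisfies $\|K^*Z-\tilde Z\|\le(7\Lambda\tau/a^2)^{1/2}\le3a$. Since $|x-ja|\le a$ on the support of $\chi_j$, also $\|JK-K\tilde J\|\le2a$. Take $V_0=(K+\bar K)/2$. ∎

An approximate realization would not suffice, since the small system may be arbitrarily sensitive to its parameters. The next result removes all errors by using spare modes of the large system.

**Proposition 1.** Let $0<\theta\le\frac12$, $1/(2\Lambda)\le\omega_c\le2\Lambda$ and $\tau=(\theta/\Lambda)^{c_1}$, with $c_1$ large enough. Consider real pairs
$$J=\operatorname{diag}(J_h,J_l),\quad Z=\begin{bmatrix}Z_h\\Z_l\end{bmatrix},\qquad \tilde J=\operatorname{diag}(\tilde J_h,\tilde J_l),\quad \tilde Z=\begin{bmatrix}\tilde Z_h\\\tilde Z_l\end{bmatrix},$$
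the first satisfying Assumption 1(a) and (b). Suppose that:

1. $J_h,\tilde J_h$ both have order $k_h$, and $\|J_h-\tilde J_h\|,\|Z_h-\tilde Z_h\|\le\tau$;
2. $\tilde J_l$ has order $k_l$, $\|\tilde J_l\|\le\omega_c$, and the measures of the lower blocks satisfy $\operatorname{dist}(\mu_l,\tilde\mu_l)\le\tau$;
3. $J_l$ has at least $3k_l+2p$ frequencies $\ge(1-\theta/2)\omega_c$, and at least $3k_l+k_h+2p$ frequencies $\ge1/(2\Lambda)$.

Then there is a real $V$ with
$$V^\top V=I,\qquad V^\top JV=(1-\theta)\tilde J,\qquad V^\top Z=\sqrt{1-\theta}\,\tilde Z.\tag{4}$$
In particular, $\widehat G(s)=\tilde G(s/(1-\theta))$, where $\tilde G$ is the transfer function of the second pair.

*Proof.* Apply Lemma 1 to the lower blocks, and set
$$U_0=\operatorname{diag}(I,V_0),\qquad U=U_0+Z(Z^\top Z)^{-1}(\tilde Z-U_0^\top Z)^\top .$$
Then $U^\top Z=\tilde Z$ and $\|U-U_0\|\le4a\Lambda^{1/2}$. Define
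$$\Pi=I-(1-\theta)U^\top U,\qquad\Delta=(1-\theta)(\tilde J-U^\top JU),\qquad Y=\Pi^{-1/2}\Delta\Pi^{-1/2}.$$
For large $c_1$ we have $\Pi\ge\theta I/2$, so the skew-symmetric matrix $Y$ is well defined.

With $U_0$ in place of $U$ these matrices are block diagonal. Their lower blocks satisfy
$$\theta I\le\Pi_l\le I,\qquad\|\Delta_l-(\Pi_l-\theta I)\tilde J_l\|\le2a.$$
The norm of $Y_l$ equals its spectral radius, and $Y_l$ is similar to $\Pi_l^{-1}\Delta_l$. Hence $\|Y_l\|\le(1-\theta)\omega_c+2a/\theta$. The upper block has norm at most $\tau/\theta$.

For large $c_1$, both $2a/\theta$ and $\|Y-\operatorname{diag}(0,Y_l)\|$ are at most $\theta/(8\Lambda)$. Thus $\|Y\|\le(1-\theta/2)\omega_c$, and at most $k_l$ singular values of $Y$ exceed $1/(2\Lambda)$.

In the state space of $J_l$, let $\mathcal Y$ be the orthogonal complement of the ranges of $V_0,J_lV_0,Z_l,J_lZ_l$. It has codimension at most $2k_l+2p$ there, and it is orthogonal to the ranges of $U,JU,Z$. By condition 3 and Cauchy interlacing, the compression of $J_l$ to $\mathcal Y$ has $k_h+k_l$ orthogonal invariant planes with frequencies at least $1/(2\Lambda)$. The largest $k_l$ of these frequencies are at least $(1-\theta/2)\omega_c$.

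Put $Y$ in real canonical form. In decreasing order of frequency, assign two planes to each $2\times2$ block and one plane to each $1\times1$ zero block. Suppose a block of frequency $\beta$ receives a plane of frequency $\omega\ge\beta$ with orthonormal basis $e_1,e_2$, and let $e_3$ be a unit vector of its second plane. With the right orientation, the vectors
$$e_1,\qquad(\beta/\omega)e_2+(1-\beta^2/\omega^2)^{1/2}e_3$$
realize the block. Any unit vector realizes a zero block. This gives an isometry $V_1$ into $\mathcal Y$ with $V_1^\top JV_1=Y$. Then $V=\sqrt{1-\theta}\,U+V_1\Pi^{1/2}$ satisfies (4). ∎

The first main result follows by an argument of well-quasi-ordering type: in a sequence of ever larger systems, some member contains a slowed copy of an earlier one.

**Theorem 1.** Let $G_0\in\mathcal H_\infty^{m\times m}$ be continuous on the closed right half-plane including infinity, for example stable, proper and rational. For every $\varepsilon>0$ there is $N=N(G_0,\varepsilon,m,r,\Lambda)$ such that every system with $m$ ports and $r$ dampers that satisfies Assumption 1 has a truncation of order at most $N$ with
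$$\|\widehat G-G_0\|_\infty\le\|G-G_0\|_\infty+\varepsilon.\tag{5}$$
In particular, $\|G-\widehat G\|_\infty\le2\|G-G_0\|_\infty+\varepsilon$.

*Proof.* Choose $0<\theta\le\frac12$ with $\|G_0(\cdot/(1-\theta))-G_0\|_\infty\le\varepsilon/2$. Suppose that for each $j$ some admissible system $\Sigma_j$ has no truncation of order at most $j$ satisfying (5). Its order $n_j$ then exceeds $j$.

Pass to a subsequence along which $e_j=\|G_j-G_0\|_\infty$ converges and, for every $k$, the $k$-th largest frequency of $J_j$ converges to some $\omega_k$. By (1), the $\omega_k$ decrease to a limit $\omega_\infty\in[1/(2\Lambda),\Lambda]$. Choose $\omega_c$, different from all $\omega_k$, with
$$(1-\theta/2)\omega_c<\omega_\infty<\omega_c .$$

Split each $J_j$ into the block with frequencies above $\omega_c$ and the remaining block. The order of the upper block is eventually constant. Along a further subsequence, the upper pairs converge and the lower measures converge weakly, hence in $\operatorname{dist}$.

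Fix $j_0$ so large that, for all later $j$, we have $|e_j-e_{j_0}|\le\varepsilon/2$ and conditions 1 and 2 of Proposition 1 hold with $\Sigma_j$ as the first pair and $\Sigma_{j_0}$ as the second. Condition 3 holds for large $j$, by the choice of $\omega_c$ and by (1). Such a $\Sigma_j$ has a truncation of order $n_{j_0}$ with $\widehat G(s)=G_{j_0}(s/(1-\theta))$, and
$$\|\widehat G-G_0\|_\infty\le e_{j_0}+\varepsilon/2\le e_j+\varepsilon.$$
For $j\ge n_{j_0}$ this is a contradiction. ∎

## 4 An explicit order for one-port systems

From now on $m=1$ and $r\ge1$. We construct the small system instead of obtaining it by compactness. The unitary function $\mathcal C(M)$ may oscillate arbitrarily fast, although its corner entry (2) does not. We replace these oscillations by slower ones that have nearly the same local averages and corner entry.

### 4.1 Two auxiliary results

For $|\sigma|\le1$, $d=(1-|\sigma|^2)^{1/2}$ and $r\times r$ contractions $T_1,T_2$, define
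$$\Phi(\sigma,T_1,T_2)=\begin{bmatrix}1&0\\0&T_1\end{bmatrix}\begin{bmatrix}\sigma&d&0\\d&-\bar\sigma&0\\0&0&I_{r-1}\end{bmatrix}\begin{bmatrix}1&0\\0&T_2\end{bmatrix}.$$
Its corner entry is $\sigma$, and it is unitary when $T_1,T_2$ are. Let $T$ be a $p\times p$ contraction, partitioned into blocks of sizes $1$ and $r$. We call $(T_1,T_2)$ an *$\eta$-factorization* of $T$ if $\|\Phi(T_{11},T_1,T_2)-T\|\le\eta$.

**Lemma 2.** Let $0<\eta\le\frac12$.

(i) If $|\det T_{22}-\bar T_{11}\det T|\le\eta^{2r+2}$, then $T$ has a $C\eta$-factorization, which can be taken real if $T$ is real.

(ii) Any two $\eta$-factorizations of $T$ are joined by a path of $C\eta^{1/4}$-factorizations of length at most $Cr$.

*Proof.* Put $\sigma=T_{11}$. For $d>0$, the parametrization of contractions in [4] gives
$$T_{12}=d\alpha,\qquad T_{21}=d\beta,\qquad T_{22}+\bar\sigma\beta\alpha=D_\beta XD_\alpha,$$
where $\alpha,\beta,X$ are contractions, $D_\alpha=(I-\alpha^*\alpha)^{1/2}$ and $D_\beta=(I-\beta\beta^*)^{1/2}$.

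(i) If $d\le\eta$, take $T_1=T_{22}\operatorname{diag}(-\sigma,I)$ and $T_2=I$. Otherwise use the identity
$$\det T_{22}-\bar\sigma\det T=d^2\det(T_{22}+\bar\sigma\beta\alpha).$$
It shows that $D_\beta XD_\alpha$ has a singular value at most $\eta^2$. Put $\alpha'=(1-\eta)\alpha$ and $\beta'=(1-\eta)\beta$. Then $D_\beta XD_\alpha=D_{\beta'}X'D_{\alpha'}$ for a contraction $X'$. Since $D_{\alpha'}^2,D_{\beta'}^2\ge\eta I$, this $X'$ has a singular value at most $\eta$. Deleting it leaves a product $X_1X_2$ of contractions through $\mathbb C^{r-1}$. Take
$$T_1=[\beta'\ \ D_{\beta'}X_1],\qquad T_2=\begin{bmatrix}\alpha'\\X_2D_{\alpha'}\end{bmatrix}.\tag{6}$$

(ii) We first prove a claim. Let $k\in\{r-1,r\}$. Suppose that two pairs of contractions $(X_1,X_2)$, of sizes $r\times k$ and $k\times r$, have products within $\gamma$ of each other. Then they are joined by a path of pairs of contractions, of length at most $Cr$, along which the product moves by at most $C\gamma$.

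Write $X_2=PY$ with $0\le P\le I$ and $YY^*=I$, and put $X=X_1X_2$. Scale $X_1$ to zero on $\ker P$, and then follow $(X_1PP_t^{-1},P_tY)$, where $P_t=(1-t)P+tI$ and $0<t\le1$. The product is constant. The length is at most $Cr$, because all eigenvalues involved vary monotonically. The path ends at $(XY^*,Y)$. The same path followed by a segment takes the second pair to one of the form $(XY'^*,Y')$.

It remains to move $Y$ to $Y'$ through coisometries $Y_t$ with $\|X(I-Y_t^*Y_t)\|\le\gamma$. For $k=r$, a unitary geodesic works. For $k=r-1$, take unit kernel vectors $v,v'$ of $Y,Y'$ with $v^*v'\ge0$, and rotate $v$ to $v'$ in their plane. The intermediate vectors are combinations of $v,v'$ with coefficients in $[0,1]$, while $Xv=0$ and $\|Xv'\|\le\gamma$. Finish with a geodesic in the unitary group of $\mathbb C^k$. This proves the claim.

If $d\le\eta^{1/4}$, then $\Phi$ is within $Cd$ of $\operatorname{diag}(\sigma,T_1OT_2)$, where $O=\operatorname{diag}(-\bar\sigma/|\sigma|,I)$. Apply the claim to $(T_1O,T_2)$ with $k=r$.

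If $d>\eta^{1/4}$, the first column of $T_1$ and the first row of $T_2$ are within $\eta^{3/4}$ of $\beta$ and $\alpha$. The product of the remaining columns and rows is within $C\eta^{3/4}$ of $T_{22}+\bar\sigma\beta\alpha$. Multiply both factors by $1-\eta^{1/4}$. Then move that column and row linearly to $\beta'=(1-\eta^{1/4})\beta$ and $\alpha'=(1-\eta^{1/4})\alpha$. The factors remain contractions. Both factorizations now have the form (6), with products $X_1X_2$ within $C\eta^{1/2}$ of each other. Apply the claim with $k=r-1$. ∎

**Lemma 3.** Let $P$ be a real $p\times p$ polynomial of degree at most $N$, where $N\ge8$. Suppose that $\|P^*P-I\|\le\gamma$ on the unit circle and $\gamma\log N\le1/C$. Then a real rational inner function of McMillan degree at most $pN$ lies within $C\sqrt p\,\gamma\log N$ of $P$ on the closed disc.

*Proof.* The matrix Fejér–Riesz theorem [11] gives $P^*P=O^*O$ on the circle, where $O$ is a polynomial of degree at most $N$, invertible on the closed disc, with $O(0)>0$. It is unique, hence real.

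Put $\Gamma=O^{-1}O(0)$ and $E=P^*P-I$. The function $(I+E)\Gamma=O^*O(0)$ has no Fourier coefficients of positive index. Thus $I-\Gamma$ is the positive-index part of $E\Gamma$. Use the Frobenius norm in $L^q$, with $q=\log N$. The Riesz projection has norm at most $Cq$ there, so $\|\Gamma-I\|_q\le Cq\gamma\sqrt p$.

Taking means gives $\|O(0)^2-I\|\le C\gamma\sqrt p$. Since $O-O(0)=O(I-\Gamma)$, we get $\|O-I\|_q\le Cq\gamma\sqrt p$. Nikolskii's inequality $\|O-I\|_\infty\le CN^{1/q}\|O-I\|_q$ gives the same bound uniformly. Take $PO^{-1}$, whose degree is the number of zeros of $\det P$ in the disc. ∎

### 4.2 Construction of the small system

Let $K$ be a Hermitian-valued function on $\mathbb R$ with $K(-w)=-\overline{K(w)}$. For a finitely supported, symmetric, positive semidefinite $p\times p$ measure $\nu$, write
$$f_\nu(w)=\int\frac{d\nu(t)}{t-w},\qquad S_\nu(w)=\mathcal C\big(K(w)+f_\nu(w)\big)_{11}.$$
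At the atoms, $S_\nu$ is defined by continuity.

**Proposition 2.** There is a constant $c_2$ with the following property. Let $L\ge2p$ bound $\|K\|$, the Lipschitz constant of $K$, and $\operatorname{tr}\nu(\mathbb R)$. Let $\nu$ be supported in $[-L,L]$, and suppose that
$$|S_\nu(w)-S_\nu(w')|\le L|w-w'|^{1/2}+L^{-c_2r}\qquad(w,w'\in\mathbb R).$$
Then there is a symmetric positive semidefinite $\tilde\nu$ with at most $L^{c_2r}$ atoms such that
$$\operatorname{dist}(\nu,\tilde\nu)\le1/L,\qquad\sup_{\mathbb R}|S_{\tilde\nu}-S_\nu|\le1/L.$$

*Proof.* Put $\delta=L^{-c_0}$ and $h=\delta^{40r}$, with $c_0$ large and $c_2$ a large multiple of $c_0$. We write $A\prec B$ for $A\le L^CB$, with $C$ independent of $c_0$ and $c_2$.

*Step 1: passage to the disc.* Multiply $K$ by an even Lipschitz cutoff that equals one on $[-3L,3L]$ and vanishes outside $[-4L,4L]$. Step 5 will show that this is harmless. Use the variable $u=(i-w)/(i+w)$, in which $\Theta=\mathcal C(f_\nu)$ is a real rational inner function. By (3), $S_\nu$ is Lipschitz in $u$ where $|w|\ge2L$. Hence, on the circle,
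$$|S_\nu(u)-S_\nu(u')|\prec|u-u'|^{1/2}+h^{1/2}.$$

Adding $K=K(u)$ to the argument of $\mathcal C$ corresponds to the map
$$\mathcal A_u(T)=\big(2T+iK(T+I)\big)\big(2I-iK(T+I)\big)^{-1}.$$
Since $\|(2I-iK)^{-1}K\|\le1-L^{-2}$, this map is holomorphic near the set of contractions. On that set it is Lipschitz in $(u,T)$ with constant $\prec1$. It preserves contractions and unitaries, and its inverse is obtained by changing the sign of $K$.

*Step 2: local averages.* Fix $|u|=1$. Put $\Psi=\mathcal A_u\circ\Theta$ and $T(u)=\Psi((1-h)u)$. The function $\Psi$ is inner, and on the circle
$$|\Psi_{11}(u')-S_\nu(u)|\prec|u-u'|^{1/2}+h^{1/2},\qquad\det\Psi_{22}=\bar\Psi_{11}\det\Psi.$$
Apply the Poisson formula at $(1-h)u$ to $\Psi_{11}$ and to $\det\Psi_{22}-\overline{T_{11}(u)}\det\Psi$. This gives
$$|T_{11}(u)-S_\nu(u)|\prec h^{1/2},\qquad|\det T_{22}-\bar T_{11}\det T|\prec h^{1/2}.$$
By Lemma 2(i), every $T(u)$ has a $C\delta^4$-factorization.

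By the Schwarz lemma, $T(u)$ has Lipschitz constant $\prec h^{-1}$. Divide the upper semicircle into arcs of length comparable to $h^2$. Choose factorizations at their endpoints, real ones at $u=\pm1$. Each remains a $C\delta^4$-factorization on the adjacent arcs. Join them by Lemma 2(ii), extend by conjugation, and multiply both factors by $1-\delta$. We obtain $C\delta$-factorizations $(T_1(u),T_2(u))$ with norms at most $1-\delta$ and Lipschitz constants $\prec h^{-2}$.

*Step 3: slower oscillations.* For $\|X\|<1$, the function
$$b_X(\zeta)=X+\zeta(I-XX^*)^{1/2}(I+\zeta X^*)^{-1}(I-X^*X)^{1/2}$$
is inner [12] and has $b_X(0)=X$. Define
$$\Omega(u,\zeta)=\mathcal A_u^{-1}\Big(\Phi\big((1-\delta^2)T_{11}(u),\,b_{T_1(u)}(\zeta),\,b_{T_2(u)}(\zeta)\big)\Big).$$
This function is holomorphic in $\zeta$, unitary for $|\zeta|=1$, and $h^{-3}$-Lipschitz. It satisfies $\Omega(\bar u,\bar\zeta)=\overline{\Omega(u,\zeta)}$ and
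$$\|\Omega(u,0)-\Theta((1-h)u)\|\prec\delta,\qquad|\mathcal A_u(\Omega(u,\zeta))_{11}-S_\nu(u)|\prec\delta .$$

*Step 4: a rational inner function.* Consider the function $\Omega(u,\zeta)-\Omega(u,0)+\Theta((1-h)u)$ on the torus. Its Fourier terms $u^j\zeta^l$ have either $l\ge1$, or $l=0$ and $j\ge0$. Its Fejér mean of order $n_0=\lceil h^{-4}\rceil$ in both variables approximates it within $\delta$. Substituting $\zeta=u^{2n_0}$ in this mean gives a real polynomial $P$ of degree at most $3n_0^2$ with
$$\|P(u)-\Omega(u,u^{2n_0})\|\prec\delta\qquad(|u|=1).$$
The terms with $l\ge1$ sum to a multiple of $u^{n_0}$ bounded by $C$. Therefore $\|P-\Theta\|\prec\delta$ for $|u|\le1-\delta$.

Since $\delta\log n_0\prec\delta^{1/2}$, Lemma 3 yields a real inner function $\Theta^\sharp$ of degree at most $N_1=\delta^{-Cr}$ such that
$$|\mathcal A_u(\Theta^\sharp(u))_{11}-S_\nu(u)|\prec\delta^{1/2}\ \ (|u|=1),\qquad\|\Theta^\sharp-\Theta\|\prec\delta^{1/2}\ \ (|u|\le1-\delta).\tag{7}$$

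*Step 5: removal of distant poles.* Put $y=\delta^{1/8}$. For $\operatorname{Im}w\ge y$ we have $\|f_\nu\|\le L/y$. By (7), $f^\sharp=\mathcal C^{-1}(\Theta^\sharp)$ is well defined, and
$$\|f^\sharp-f_\nu\|\prec y^2\qquad(|\operatorname{Im}w|\ge y,\ |w|\le5L),\tag{8}$$
the lower half-plane following by reflection. Because $\Theta^\sharp$ is real, rational and inner,
$$f^\sharp(w)=A_0+A_1w+f_{\nu^\sharp}(w),$$
where $A_0$ is Hermitian, $A_1\ge0$, and $\nu^\sharp\ge0$ is symmetric with at most $N_1$ atoms.

Evaluating at $w=i$ gives $\|A_1\|+\int(1+t^2)^{-1}d\operatorname{tr}\nu^\sharp\prec1$. Let $I_0=[3L/2,7L/2]$. For $x\in I_0$, (8) gives $\|\operatorname{Im}f^\sharp(x+iy)\|\prec y$, and integration gives $\operatorname{tr}\nu^\sharp(I_0)\prec y$. Averaging over the points of $[2L,3L]$ at distance at least $1/(4N_1)$ from all atoms, we find such a point $w_1$ with
$$\int_{I_0}\frac{d\operatorname{tr}\nu^\sharp(t)}{|t-w_1|}\prec y\log N_1.\tag{9}$$

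It follows that $\|f^\sharp-f_\nu\|\prec y\log N_1$ on the annulus $\big||w|-w_1\big|\le1/(8N_1)$. Indeed, by (8) and symmetry it suffices to consider $w$ near $w_1$ with $0\le\operatorname{Im}w<y$, and to compare with $w+iy$. The atoms in $I_0$ are controlled at both points by (9). All other terms have derivative $\prec1$.

Let $\tilde\nu$ be the restriction of $\nu^\sharp$ to $[-w_1,w_1]$. Then $(f^\sharp-f_{\tilde\nu})+(f_{\tilde\nu}-f_\nu)$ is the Laurent decomposition on the annulus. Cauchy's formula on its boundary circles costs another factor $\log N_1$. Since $y\log^2N_1\prec y^{1/2}$, we obtain
$$\|f^\sharp-f_{\tilde\nu}\|\prec y^{1/2}\ \ (|w|\le w_1),\qquad\|f_{\tilde\nu}-f_\nu\|\prec y^{1/2}\ \ (|w|\ge w_1).\tag{10}$$
Now (3), (7) and (10) give $|S_{\tilde\nu}-S_\nu|\prec y^{1/2}$ on $\mathbb R$. This holds for the original $K$, because the cutoff acts only where the second bound in (10) applies.

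Finally, (8) and (10) give $\|f_{\tilde\nu}-f_\nu\|\prec y^{1/2}$ on the line $\operatorname{Im}w=y$. Both measures have mass $\prec1$ and are supported in $[-3L,3L]$. Cut a test function off to $[-4L,4L]$ and convolve it with the Poisson kernel of width $y$. The convolution changes it by at most $Cy\log(1/y)$. Hence $\operatorname{dist}(\nu,\tilde\nu)\prec y^{1/2}=\delta^{1/16}$. Taking $c_0$ large finishes the proof. ∎

### 4.3 Computation of the order

Proposition 1 needs spare modes near the top of the redesigned frequency band, and the highest frequencies may be too sparse to supply them. We keep those modes unchanged and redesign the rest in a logarithmic variable.

**Theorem 2.** There is an absolute constant $c_3$ with the following property. Consider a one-port system with $r\ge1$ dampers that satisfies Assumption 1. Let $0<\varepsilon<1$ and $N=(r\Lambda/\varepsilon)^{c_3r}$. If
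$$|G(i\omega)-G(i\omega')|\le\Lambda|\omega-\omega'|^{1/2}+1/N\qquad(\omega,\omega'\in\mathbb R),\tag{11}$$
then the system has a truncation of order at most $N$ with $\|G-\widehat G\|_\infty\le\varepsilon$.

*Proof.* Put $A=r\Lambda/\varepsilon$. For $|\omega|\ge4\Lambda$ we have $|G(i\omega)|\le2\Lambda/|\omega|$. Together with (11), this allows a choice $\theta=A^{-C}$ with
$$\|G(\cdot/(1-\theta))-G\|_\infty\le\varepsilon/2.\tag{12}$$
Let $\tau$ be as in Proposition 1, $g=\theta/(8\Lambda)$ and $q=A^{c_4r}$. We fix $c_4$ below, and $c_3$ after it. If $n\le N$, take $V=I$. Otherwise, by (1) and for large $c_3$, at least $10q\Lambda/g$ frequencies are $\ge1/(2\Lambda)$.

*Choice of the band.* Partition $[1/(2\Lambda),\infty)$ into intervals of length $g$. Take the highest interval that contains at least $q$ frequencies. The next one contains fewer than $q$. At least half of its middle third is therefore at distance $\ge g/(12q)$ from all frequencies. Averaging over this set gives a point $\omega_c$ in it with
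$$\kappa:=\int\frac{d\operatorname{tr}\mu(x)}{|x-\omega_c|}\le Cp\Lambda g^{-1}\log q .$$
Split $J$ at $\omega_c$. The upper block has order $k_h\le4q\Lambda/g$. The lower block has at least $q$ frequencies $\ge\omega_c-2g\ge(1-\theta/2)\omega_c$, and at least $q+k_h$ frequencies $\ge1/(2\Lambda)$.

*Change of variable.* For $x=\omega_c\tanh t$ and $z=\omega_c\tanh w$,
$$\frac1{x-z}=\frac{\cosh^2t}{\omega_c}\big(\coth(t-w)-\tanh t\big).\tag{13}$$
Define $d\nu(t)=\omega_c^{-1}\cosh^2t\,d\mu_l(x)$. Its trace mass is at most $\kappa$, and it is supported in $|t|\le C\log(Aq)$. We have $M(z)=K(w)+f_\nu(w)$, where
$$K(w)=M_h(\omega_c\tanh w)+\int\Big(\coth(t-w)-\frac1{t-w}-\tanh t\Big)d\nu(t)$$
and $M_h$ comes from the upper block. For real $w$, the last kernel is bounded and Lipschitz in both variables, with absolute constants. Also $dz/dw\le2(\omega_c-|z|)\le2|x-z|$ for $|x|>\omega_c$. Hence $K$ and its derivative are bounded by $C\kappa$.

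By (2) and (11), Proposition 2 applies with $L=A^{c_5}\log q$, provided $2/N\le L^{-c_2r}$. Here $c_5$ is large and independent of $c_4$. Transport $\tilde\nu$ back to a measure $\tilde\mu_l$ on $(-\omega_c,\omega_c)$. It comes from a real pair of order $k_l\le pL^{c_2r}$, and
$$\operatorname{dist}(\mu_l,\tilde\mu_l)\le C\Lambda^2/L\le\tau.$$
Append the unchanged upper block, and let $\tilde M$ and $\tilde G$ belong to the resulting pair.

*Error.* For real $|z|<\omega_c$, $\tilde M(z)$ is within $C/L$ of $K(w)+f_{\tilde\nu}(w)$. For real $|z|>\omega_c$, write $z=\omega_c\coth w'$. The bracket in (13) becomes $\tanh(t-w')-\tanh t$, so $\|\tilde M(z)-M(z)\|\le C/L$. In both cases (3) shows that the two functions (2) differ by at most $C/L$. Since $\|G\|_\infty\le\Lambda$, the positive real function $\tilde G$ has no poles on the imaginary axis, and
$$\|\tilde G-G\|_\infty\le C\Lambda^2/L\le\varepsilon/2.\tag{14}$$

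*Order.* We have $L\le c_4A^{c_5+2}$. Since $c_4$ appears in the exponent of $q$ but only as a factor in $L$, a large absolute $c_4$ gives $3k_l+2p\le q$. Now take $c_3$ large enough for the earlier requirements and for $k_h+k_l\le N$. Proposition 1 gives a truncation with $\widehat G(s)=\tilde G(s/(1-\theta))$. Its error is at most $\varepsilon$ by (12) and (14). ∎

**Remark 1.** The term $1/N$ in (11) allows small echoes with arbitrarily long delays. It suffices that $G$ be within $1/(2N)$ of a model with the stated Hölder constant.

## 5 Examples

Consider an LC ladder with unit elements. Then $J$ is tridiagonal with off-diagonal entries $\pm1$, and $B=e_1$. The semi-infinite ladder has the response
$$G_0(s)=\tfrac12\big(\sqrt{s^2+4}-s\big),$$
which is a fixed point of $F\mapsto1/(s+F)$. It is $\frac12$-Hölder and satisfies $|G_0|\le1$. Let $\rho>0$ be small.

### 5.1 RLC ladder with an absorbing end

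Take $n=\ell+r$ and $R=\operatorname{diag}(0_\ell,\rho I_r)$, with $\ell\ge1$. This realization is minimal.

For imaginary $s$, put $\chi(F)=|F-G_0|^2/\operatorname{Re}F$. The map $F\mapsto1/(s+F)$ multiplies $\chi$ by $|G_0|^2\le1$. The function $Y=G_0(\cdot+\rho)$ satisfies
$$(1-|Y|^2)\operatorname{Re}Y=\rho|Y|^2,\qquad(G_0-Y)(1+YG_0)=\rho YG_0.$$
These identities and $|G_0/Y|\le4$ give $\chi(Y)\le8|G_0-Y|\le C\sqrt\rho$.

The response $Y_r$ of the damped part converges uniformly to $Y$ as $r\to\infty$, and $Y_r-Y=(Y-Y_{r-1})Y_rY$. Thus $\chi(Y_r)\le C\sqrt\rho$ for a suitable $r=r(\rho)$. It follows that $\chi(G)\le C\sqrt\rho$, and hence $\|G-G_0\|_\infty\le C\rho^{1/4}$ for every $\ell$.

Assumption 1 holds with $\Lambda$ independent of $\ell$. Theorem 1 therefore gives truncations with error $C\rho^{1/4}$ and order independent of $\ell$.

The Gramians do not reveal this. For $x=(i\omega I-J+R)^{-1}B$, the power $\operatorname{Re}G$ crosses every lossless link, so $|x_jx_{j+1}|\ge\operatorname{Re}G$ for $j\le\ell$. The controllability Gramian thus satisfies
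$$\operatorname{tr}P\ge\frac{\ell}{2\pi}\int\operatorname{Re}G(i\omega)\,d\omega=\frac\ell2,$$
whereas passivity gives $P\le2\|G\|_\infty I$. The observability Gramian $Q$ is similar to $P$ through a diagonal sign matrix.

The gap metric bound of [2] is $2\sum_{j>k}(\lambda_j/(1+\lambda_j))^{1/2}$, where the $\lambda_j$ are the eigenvalues of the solution of the control Riccati equation. That solution is at least $Q/(1+\|G\|_\infty^2)$. With the physical Hamiltonian and fixed $k$, this bound grows linearly in $\ell$.

### 5.2 RLC ladder with distributed losses

Now take $R=\rho I_n$. Then $G\to G_0$ in $\mathcal H_\infty$ as first $n\to\infty$ and then $\rho\to0$, and conditions (a) and (c) hold uniformly.

In this regime, a truncation of order $k$ with error at most $1/4$ has $\|\widehat G\|_\infty\le2$ and $\widehat G(1)\ge1/4$. Its Gramian satisfies $\widehat P\le4I$. The trace of its Lyapunov equation gives
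$$\tfrac14\le\widehat G(1)\le\|V^\top B\|^2=2\rho\operatorname{tr}\widehat P\le8\rho k.$$
Hence $k\ge1/(32\rho)$. This elementary limitation, in the spirit of Fano's matching bounds [6], shows that Theorem 1 is false if the dampers are unrestricted.

## 6 Concluding remarks

For well-scaled PH systems with a bounded number of ports and dampers, the physical Hamiltonian can be kept at a cost in order that does not grow with the system. Slow decay of the Gramians relative to that Hamiltonian does not prevent accurate truncation.

Both theorems are existence results. The bound of Theorem 2 is far too large for practical use, and we do not claim that it is sharp. Three questions remain open: whether the order can be polynomial in $r$, whether an explicit bound holds for several ports, and whether suitable generalized Gramians can certify such truncations.
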